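# Cost and Capacity Are Monotone in Redundancy for Large Randomly Forked Systems with Log-Concave or Log-Convex Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job that needs $k$ finished tasks can be forked to $r\ge k$ servers, with the surplus canceled once it is done. For $k=1$, Joshi, Soljanin and Wornell bounded the resulting computing cost. They deduced that one server is cheapest when the service time has a log-concave tail, and that all servers are cheapest when the tail is log-convex. Their bounds do not compare intermediate values of $r$.

We compare all consecutive values of $r$, for every $k$, in the many-server limit. We assume Poisson arrivals, first-come first-served queues, uniformly random choice of servers, and i.i.d. service times with finite mean. For a log-concave tail that is not exponential, each additional task strictly lowers the capacity and strictly raises the cost at every arrival rate below capacity. For a log-convex tail that is not exponential, it does the opposite and also makes the latency stochastically smaller. For fixed $r$ and arrival rate per server, the cost and capacity comparisons hold in all sufficiently large finite systems.

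## 1. INTRODUCTION

### 1.1 Motivation

A cloud service can hide slow machines by launching more tasks than a job needs. In a cluster with thousands of machines, launching a task on every one is not an option. The practical decision is between two copies and three, or between requesting five coded chunks and six.

The main cost theorem of Joshi, Soljanin and Wornell [1, Theorem 3] concerns a job that is forked to $r$ servers and needs one task to finish. If the service time $X$ has a log-concave tail, the total server time $C$ spent on the job satisfies

$$\mathbb E[X]\le \mathbb E[C]\le r\,\mathbb E[X_{1:r}], \tag{1}$$

where $X_{i:r}$ is the $i$th smallest of $r$ independent copies of $X$. For a log-convex tail both inequalities reverse.

The intervals in (1) are nested as $r$ grows, so they cannot tell whether three copies cost more than two. The difficulty is that the cost depends on how far apart the tasks start, and changing $r$ changes the queues that produce those start times. This paper controls that feedback in large systems with random server choice.

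### 1.2 Organization of this Work

Section 2 defines the model, and Section 3 relates the results to earlier work. Section 4 introduces the tools. Sections 5 and 6 prove the two main theorems, and Section 7 gives their consequences for the choice of $r$. Appendix A proves the supporting lemmas. Appendices B and C justify the large-system limit.

## 2. SYSTEM MODEL

### 2.1 The Partial Fork-Join Model

**Definition 1 ($(n,r,k)$ system with uniform random forking).** Let $1\le k\le r\le n$. There are $n$ first-come first-served servers, and jobs arrive as a Poisson process of rate $n\lambda$. Each job places one task at each of $r$ distinct servers chosen uniformly at random. When $k$ of its tasks have finished, the others are removed at once. Service times are independent copies of $X>0$, with $m=\mathbb E[X]<\infty$.

We fix $k$ throughout. Write $F_X$ for the distribution function of $X$ and $\bar F_X=1-F_X$. As in [1], $X$ is called *log-concave* or *log-convex* when $\bar F_X$ has that property on $[0,\infty)$.

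The *workload* of a server is the time it would need to empty if no more jobs arrived. Suppose a job finds workloads $w_1,\dots,w_r$ and has service times $X_1,\dots,X_r$. Let $T$ be the $k$th smallest of the numbers $w_i+X_i$. The arrival acts by

$$w_i\longmapsto \max\{w_i,\min(w_i+X_i,T)\}. \tag{2}$$

This map is monotone, and it commutes with adding a constant to all workloads.

### 2.2 Latency, Cost and Capacity Metrics

**Definition 2 (Latency and cost).** The latency of the job above is $T$. Its cost is $C=\sum_i\min\{X_i,(T-w_i)^+\}$, so that $X_{1:r}\le C\le\sum_iX_i$.

Started empty, the workload vector $W(t)$ increases stochastically to a limit $W(\infty)\in[0,\infty]^n$, by the construction of Loynes [2]. The system is *stable* if this limit is almost surely finite. By monotonicity, lowering $\lambda$ preserves stability.

**Definition 3 (Capacity).** The capacity per server, $\lambda^*_{n,r}$, is the supremum of the stable values of $\lambda$. In a stable system, $T_{n,r}$ and $C_{n,r}$ denote the steady-state latency and cost.

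## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***Extreme amounts of redundancy.*** For $k=1$, the optimality of no replication or full replication is studied in [3, 4, 5, 6]. These works use the new-better-than-used and new-worse-than-used conditions, which are weaker than log-concavity and log-convexity. If the servers form disjoint groups of size $r$, all copies start together. The cost is then $r\mathbb E[X_{1:r}]$, whose monotonicity in $r$ is shown in [1].

***Exponential service times.*** For $k=1$, mean latency decreases with $r$, both with a central buffer [5] and with random forking [7]. Cost and capacity do not depend on $r$ in this case.

***Dependence on $r$ for other service times.*** Anton et al. [8] observe in simulations that capacity grows with $r$ for highly variable service times. Raaijmakers and Borst [6, Remark 2] conjecture a strict decrease in a related model with identical replicas and optimized static assignment. The survey [9] lists the stability condition for general independent service times as an open problem.

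***Large systems.*** Equations for the limiting workload distribution appear in Hellemans, Bodas and Van Houdt [10]. Shneer and Stolyar [11] justify the limit for exponential service. Stolyar [12] does so over the full range of loads for increasing hazard rates, and under other sufficient conditions. His paper is the closest to ours in method. We borrow from [11, 12] the use of infinite workloads and of systems without a boundary at zero. From [1, 12] we take the principle that staggered starts reduce cost when the hazard rate increases.

### 3.2 Main Contributions

Theorems 1 and 2 compare the steady states for $r$ and $r+1$, for all $r\ge k\ge1$. To our knowledge, these comparisons have not previously been proved for random forking with general log-concave or log-convex service, even when $k=1$.

*Table I. Effect of replacing $r$ by $r+1$ as $n\to\infty$, for non-exponential $X$. Cost and latency are compared at any arrival rate below both capacities.*

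| | Log-concave $X$ | Log-convex $X$ |
|---|---|---|
| Expected cost | Strictly increases | Strictly decreases |
| Capacity | Strictly decreases | Strictly increases |
| $\Pr(T>t)$, for each $t>0$ | No ordering claimed | Strictly decreases |

Corollary 1 turns (1) into a strict chain of inequalities for every $k$. In other respects the scope is narrower than that of (1), which holds for every $n$ and every symmetric choice of servers. Our results require uniform random choice and large $n$.

## 4. PRELIMINARY CONCEPTS

### 4.1 Using Work Done as a Clock

Let a task have waiting time $W$ with distribution function $F$. Define

$$G(x)=\mathbb E[F(x-X)],\qquad s(x)=\int_0^\infty F(x-a)\bar F_X(a)\,da. \tag{3}$$

Without cancellation, $G(x)$ is the probability that the task has finished by time $x$, and $s(x)$ is the expected service it has received. Thus $s'=F-G$ almost everywhere and $s(\infty)=mF(\infty)$. Subscripts on $F$ carry over to $G$, $s$ and the quantile function $Q$ of $F$.

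Let $\phi_r(u)=\mathbb E[\min\{\mathrm{Bin}(r,u),k\}]$, whose derivative is $\phi_r'(u)=r\Pr(\mathrm{Bin}(r-1,u)<k)$. Put

$$J_r[F]=\phi_r'(G)\,(F-G). \tag{4}$$

A task is in service when it has started, has not finished, and fewer than $k$ other tasks have finished. So the expected cost of a job with i.i.d. waiting times drawn from $F$ is

$$c_r(F)=\int_{\mathbb R}J_r[F](x)\,dx.$$

By Definition 2, $c_r$ is translation invariant and continuous under weak convergence. Also $c_k(F)=km$.

For $r>k$,

$$-\phi_r''(u)=\frac{r!}{(k-1)!\,(r-k-1)!}\,u^{k-1}(1-u)^{r-k-1},\qquad \phi_r'(1)=0. \tag{5}$$

Let $V_r$ be the $(k+1)$st smallest of the first $r$ terms of an i.i.d. uniform sequence on $[0,1]$, and set $V_k=1$. Then $V_{r+1}\le V_r$. Comparing (5) with the density of $V_r$ gives, for $u<1$ and all $r\ge k$,

$$\phi_r'(u)=k\,\mathbb E\big[\mathbf 1\{V_r>u\}/V_r\big],\qquad \phi_r(u)=k\,\mathbb E[\min(u/V_r,1)]. \tag{6}$$

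**Definition 4 (Regular distribution).** A probability distribution function $F$ is *regular* if $\log F$ is concave and $F<1$ everywhere.

A regular $F$ is strictly increasing where it is positive, so $F>G$ there. We can therefore use $s$ in place of time. Define $g:(0,m)\to[0,1)$ and $\sigma:(0,1]\to[0,\infty)$ by

$$g(s(x))=G(x),\qquad \sigma(v)=\frac{|\{z:g(z)<v\}|}{v},$$

where $|\cdot|$ denotes length. By (6) and Fubini's theorem, for $0\le S\le m$,

$$\int_0^S\phi_r'(g(z))\,dz=k\,\mathbb E\big[\min\{S/V_r,\sigma(V_r)\}\big]. \tag{7}$$

Taking $S=m$ gives $c_r(F)=\int_0^m\phi_r'(g)=k\,\mathbb E[\sigma(V_r)]$.

**Lemma 1 (Cost at fixed waiting times).** *Let $F$ be regular. If $X$ is log-concave, then $g(z)/z$ is nondecreasing, $\sigma$ is nonincreasing, and $c_{r+1}(F)\ge c_r(F)$. If $X$ is log-convex, all three statements reverse. In both cases the cost inequality is strict unless $X$ is exponential.*

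The proof is in Appendix A. This lemma accounts for an extra task when the queues are held fixed. Sections 5 and 6 account for the change in the queues.

### 4.2 Workload Profiles

Suppose workloads are i.i.d. with distribution $F$. Arrivals push a given workload upward across level $x$ at rate $\lambda J_r[F](x)$. Service moves it downward across $x$ at rate $F'(x)$. A profile balances these two rates.

**Definition 5 (Profile).** An *$(r,\lambda)$-profile with utilization $\rho\in(0,1)$* is a probability distribution function $F<1$ that vanishes on $(-\infty,0)$ and satisfies

$$F(x)=1-\rho+\lambda\int_{-\infty}^xJ_r[F](y)\,dy\qquad(x\ge0). \tag{8}$$

A profile with utilization $\rho=1$ is a probability distribution function $F<1$ that satisfies this equation for all real $x$.

Letting $x\to\infty$ in (8) gives

$$\rho=\lambda\,c_r(F). \tag{9}$$

**Proposition 1 (Large-system limit).** *Fix $r\ge k$ and any $X$ as in Definition 1.*

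*(a) For each $\rho\in(0,1)$, exactly one rate $\lambda_r(\rho)$ admits a profile with utilization $\rho$. This profile $F_{r,\rho}$ is unique and regular. The map $\lambda_r(\cdot)$ is a continuous increasing bijection from $(0,1)$ onto a bounded interval $(0,\lambda_r^*)$.*

*(b) If $r>k$, then along some sequence $\rho\uparrow1$, translates of $F_{r,\rho}$ converge weakly to a regular $(r,\lambda_r^*)$-profile $F_{r,1}$ with utilization $1$.*

*(c) Let $H$ be a distribution function that vanishes on $(-\infty,0)$. Suppose that on $[0,\infty)$ it is continuously differentiable, $0<H<1$, and $H'\ge\lambda J_r[H]$ for some $\lambda>0$. Then $\lambda\le\lambda_r(1-H(0))$, and the $(r,\lambda)$-profile in (a) is at least $H$ everywhere.*

*(d) As $n\to\infty$, $\lambda^*_{n,r}\to\lambda_r^*$. If $\lambda=\lambda_r(\rho)$ with $\rho<1$, the steady-state workloads of $r$ given servers converge in law to independent variables with distribution $F_{r,\rho}$. Let $T_r$ and $C_r$ be the latency and cost for these limiting workloads. Then $T_{n,r}\Rightarrow T_r$ and $\mathbb E[C_{n,r}]\to\mathbb E[C_r]=\rho/\lambda$. If $\mathbb E[X^q]<\infty$ for some $q>2$, then also $\mathbb E[T_{n,r}]\to\mathbb E[T_r]<\infty$.*

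Proposition 1 is a tool of the kind developed in [11, 12], and is not the contribution of this paper. Since we also need it for log-convex $X$, Appendices B and C prove it. We write $\lambda_r(1)=\lambda_r^*$.

## 5. LOG-CONCAVE SERVICE TIMES

**Theorem 1.** *Let $X$ be log-concave and not exponential. For all $r\ge k\ge1$, the large-system limits satisfy*

$$\lambda^*_{r+1}<\lambda^*_r,\qquad\text{and}\qquad \mathbb E[C_{r+1}]>\mathbb E[C_r]\quad\text{for every }0<\lambda<\lambda^*_{r+1}.$$

The proof is by contradiction. If $r+1$ tasks were no more expensive at a given utilization, the workloads would have to be less dispersed. Less dispersed workloads make jobs more expensive. We use two lemmas, both proved in Appendix A.

**Lemma 2 (Dispersion).** *Let $X$ be log-concave, let $F_1,F_2$ be regular, and let $0<p<1$. Suppose $Q_1-Q_2$ is nondecreasing on $(0,p]$. Put $u_i=G_i(Q_i(p))$ and $S_i=s_i(Q_i(p))$. Then $u_2\le u_1$, $S_2\le S_1$, and $g_2\le g_1$ on $(0,S_2]$.*

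**Lemma 3 (A binomial inequality).** *If $0\le u_2\le u_1<1$ and $\phi_{r+1}(u_2)\le\phi_r(u_1)$, then*

$$(1-u_2)\,\phi_{r+1}'(u_2)>(1-u_1)\,\phi_r'(u_1).$$

**Proof of Theorem 1.** It suffices to prove

$$\lambda_{r+1}(\rho)<\lambda_r(\rho)\qquad(0<\rho\le1). \tag{10}$$

The case $\rho=1$ is the capacity statement. The other cases show that, at a common arrival rate, the system with $r+1$ tasks has higher utilization. By (9), it then has higher cost.

For $r=k$, inequality (10) follows from (9), because $c_{k+1}(F_{k+1,\rho})>km$ by Lemma 1.

Now let $r>k$. Write $F_1=F_{r,\rho}$ and $F_2=F_{r+1,\rho}$, with arrival rates $\lambda_1$ and $\lambda_2$, and suppose that $\lambda_2\ge\lambda_1$. For $p\in(0,1)$ with $p\ge1-\rho$, let $f_i(p)$ be the right derivative of $F_i$ at $Q_i(p)$. In the notation of Lemma 2,

$$f_1(p)=\lambda_1\phi_r'(u_1)(p-u_1),\qquad f_2(p)=\lambda_2\phi_{r+1}'(u_2)(p-u_2).$$

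These functions are positive and right-continuous, and $Q_i$ has right derivative $1/f_i$. Call such a $p$ *good* if $Q_1-Q_2$ is nondecreasing on $(0,p]$.

*Step 1: some $p$ is good.* If $\rho<1$, take $p=1-\rho$, since both quantile functions vanish up to that level.

If $\rho=1$, then (8) bounds $F_i'$ by a constant times $F_i$, so $F_i>0$ everywhere. By regularity, $f_i(p)/p$ tends to a limit $\theta_i\in(0,\infty)$ as $p\downarrow0$. Hence $G_i(x)/F_i(x)\to\mathbb E[e^{-\theta_iX}]$ as $x\to-\infty$. Equation (8) now gives

$$\frac{\theta_1}{1-\mathbb E[e^{-\theta_1X}]}=\lambda_1r<\lambda_2(r+1)=\frac{\theta_2}{1-\mathbb E[e^{-\theta_2X}]}.$$

The ratio equals $1/\int_0^\infty e^{-\theta a}\bar F_X(a)\,da$, which increases with $\theta$. So $\theta_2>\theta_1$, and all small $p$ are good.

*Step 2: if $p$ is good, then $\phi_{r+1}(u_2)\le\phi_r(u_1)$.* We may assume $u_2>0$. By (8),

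$$\lambda_1\int_0^{S_1}\phi_r'(g_1)=p-(1-\rho)=\lambda_2\int_0^{S_2}\phi_{r+1}'(g_2).$$

Since $\lambda_2\ge\lambda_1$ and $\phi_{r+1}'$ is nonincreasing, Lemma 2 gives

$$\int_0^{S_1}\phi_r'(g_1)\ge\int_0^{S_2}\phi_{r+1}'(g_1). \tag{11}$$

Let $\sigma$ be the function associated with $F_1$. Put $u=g_1(S_2)\ge u_2$ and $\kappa=S_2/u$. Both $g_1(z)$ and $g_1(z)/z$ are nondecreasing. It follows that $S_1\le\kappa u_1$, and that

$$\kappa\le\sigma(v)\le S_2/v\quad(v\le u),\qquad S_2/v\le\sigma(v)\le\kappa\quad(v>u).$$

Therefore, for all $v\in(0,1]$,

$$\min\{S_2/v,\sigma(v)\}=\kappa\min(u/v,1)+(\sigma(v)-\kappa)^+,$$

$$\min\{S_1/v,\sigma(v)\}\le\kappa\min(u_1/v,1)+(\sigma(v)-\kappa)^+.$$

Substituting these into (11) by means of (6) and (7), we obtain

$$\kappa\phi_r(u_1)+k\,\mathbb E[(\sigma(V_r)-\kappa)^+]\ \ge\ \kappa\phi_{r+1}(u)+k\,\mathbb E[(\sigma(V_{r+1})-\kappa)^+].$$

The expectation on the right is at least the one on the left, because $\sigma$ is nonincreasing and $V_{r+1}\le V_r$. Hence $\phi_r(u_1)\ge\phi_{r+1}(u)\ge\phi_{r+1}(u_2)$.

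*Step 3: every $p$ is good.* At a good $p$ we have $u_2\le u_1$. Step 2 and Lemma 3 give

$$f_2(p)=\lambda_2(1-u_2)\phi_{r+1}'(u_2)\,\frac{p-u_2}{1-u_2}>\lambda_1(1-u_1)\phi_r'(u_1)\,\frac{p-u_1}{1-u_1}=f_1(p).$$

By right-continuity, slightly larger levels are good as well. Since $Q_1-Q_2$ is continuous, the supremum of the good levels must be $1$.

*Step 4: the contradiction.* Letting $p\uparrow1$ in Lemma 2 gives $g_2\le g_1$ on $(0,m)$. Together with Lemma 1, this yields

$$\rho/\lambda_2=c_{r+1}(F_2)\ge c_{r+1}(F_1)>c_r(F_1)=\rho/\lambda_1,$$

contrary to $\lambda_2\ge\lambda_1$. ∎

## 6. LOG-CONVEX SERVICE TIMES

**Theorem 2.** *Let $X$ be log-convex with finite mean. For all $r\ge k\ge1$, the large-system limits satisfy*

$$\lambda^*_{r+1}\ge\lambda^*_r,\qquad\text{and}\qquad \mathbb E[C_{r+1}]\le\mathbb E[C_r]\quad\text{for every }0<\lambda<\lambda^*_r.$$

*Both inequalities are strict unless $X$ is exponential. At every such $\lambda$, the limiting workload is stochastically smaller with $r+1$ tasks than with $r$, and*

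$$\Pr(T_{r+1}>t)<\Pr(T_r>t)\qquad\text{for all }t>0.$$

The previous proof cannot simply be reversed, because Lemma 2 would change direction while Lemma 3 would not. Instead we use the profile for $r$ to build a comparison function for $r+1$. The key fact is that starting tasks earlier on the work clock never reduces the number finished on that clock.

**Lemma 4 (Earlier starts).** *Let $X$ be log-convex, and let $\Psi_1\le\Psi_2$ be nondecreasing maps from $[0,m]$ to $[0,1]$. For $i=1,2$, let $F_i$ be a distribution function that vanishes on $(-\infty,0)$ and equals $\Psi_i(s_i)$ on $[0,\infty)$. Then $s_1(x_1)=s_2(x_2)$ implies $G_1(x_1)\le G_2(x_2)$.*

The proof is in Appendix A.

**Proof of Theorem 2.** Fix $\rho<1$. Let $F=F_{r,\rho}$, with associated functions $G,s,g$, and let $\lambda=\lambda_r(\rho)$. Since $X$ has a density, $G$ and $g$ are continuous, and we set $g(0)=0$. Put

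$$\bar\lambda=\rho/c_{r+1}(F).$$

By (9) and Lemma 1, $\bar\lambda\ge\lambda$, with strict inequality unless $X$ is exponential.

*The comparison function.* Define

$$\Psi_1(z)=1-\rho+\lambda\int_0^z\phi_r'(g),\qquad \Psi_2(z)=1-\rho+\bar\lambda\int_0^z\phi_{r+1}'(g).$$

Both increase strictly from $1-\rho$ to $1$ on $[0,m]$. Equation (8) says that $F=\Psi_1(s)$ on $[0,\infty)$.

The ratio $\phi_{r+1}'/\phi_r'$ is nonincreasing on $[0,1)$. For $r=k$ this is clear. For $r>k$, (5) shows that its value at $u$ is a constant times the average of $1-v$ over $[u,1]$ with weight $-\phi_r''(v)$. Thus $\Psi_2-\Psi_1$ first rises and then falls. It vanishes at both endpoints, so $\Psi_2\ge\Psi_1$.

Set $H_0=F$. Let $H_{j+1}$ vanish on $(-\infty,0)$ and satisfy

$$H_{j+1}(x)=\Psi_2\Big(\int_0^xH_j(x-a)\bar F_X(a)\,da\Big)\qquad(x\ge0).$$

These functions are nondecreasing in both $x$ and $j$. Their limit $H\ge F$ is a distribution function with $H=\Psi_2(s_H)$ on $[0,\infty)$. There it is continuously differentiable, and $H(0)=1-\rho$. Since $\bar F_X>0$ everywhere, we have $s_H<m$ and hence $H<1$.

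Lemma 4 gives $G_H\ge g(s_H)$. Consequently

$$H'=\bar\lambda\,\phi_{r+1}'(g(s_H))\,(H-G_H)\ \ge\ \bar\lambda J_{r+1}[H]\ \ge\ \lambda J_{r+1}[H].$$

*Cost and capacity.* Proposition 1(c) at rate $\bar\lambda$ gives

$$\lambda_{r+1}(\rho)\ \ge\ \frac{\rho}{c_{r+1}(F_{r,\rho})}\ \ge\ \lambda_r(\rho). \tag{12}$$

The second inequality is strict unless $X$ is exponential. By (9), this proves the cost comparison.

For $r>k$, let $\rho\uparrow1$ in (12) along the sequence in Proposition 1(b). Then

$$\lambda^*_{r+1}\ge1/c_{r+1}(F_{r,1})\ge1/c_r(F_{r,1})=\lambda_r^*.$$

For $r=k$, we have $\lambda^*_{k+1}=1/c_{k+1}(F_{k+1,1})\ge1/(km)=\lambda_k^*$. In both cases Lemma 1 gives strictness for non-exponential $X$.

*Workload and latency.* Proposition 1(c) at rate $\lambda$ shows that the $(r+1,\lambda)$-profile $\tilde F$ satisfies $\tilde F\ge H\ge F$. This is the workload comparison, and it implies $\tilde G\ge G$. For $t>0$ we have $0<G(t)<1$, so

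$$\Pr(T_{r+1}>t)=\Pr\big(\mathrm{Bin}(r+1,\tilde G(t))<k\big)<\Pr\big(\mathrm{Bin}(r,G(t))<k\big)=\Pr(T_r>t).\qquad∎$$

## 7. CHOOSING THE NUMBER OF TASKS

The first corollary refines (1) in the large-system limit. For $k=1$, its two outer terms are the bounds in (1).

**Corollary 1 (Expected cost versus $r$).** *Let $X$ be log-concave and not exponential. Let $r>k$ and $0<\lambda<\min(\lambda_k^*,\lambda_r^*)$. Then*

$$k\,\mathbb E[X]=\mathbb E[C_k]<\mathbb E[C_{k+1}]<\dots<\mathbb E[C_r]\le\sum_{i=1}^k\mathbb E[X_{i:r}]+(r-k)\,\mathbb E[X_{k:r}].$$

*For log-convex, non-exponential $X$, all the inequalities reverse.*

**Proof.** The strict inequalities are Theorems 1 and 2. For the last one, Jensen's inequality applied to (13) in Appendix A gives $g\ge\Lambda$ when $X$ is log-concave, and $g\le\Lambda$ when $X$ is log-convex. Finally,

$$\int_0^m\phi_r'(\Lambda)=\int_0^\infty\phi_r'(F_X)\bar F_X$$

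is the expected cost when all tasks start together. This equals the stated sum. ∎

**Corollary 2 (Finite systems).** *Fix $r\ge k$, a non-exponential $X$, and $0<\lambda<\min(\lambda_r^*,\lambda_{r+1}^*)$. The following hold for all sufficiently large $n$.*

1. *If $X$ is log-concave, then $\lambda^*_{n,r+1}<\lambda^*_{n,r}$ and $\mathbb E[C_{n,r+1}]>\mathbb E[C_{n,r}]$.*
2. *If $X$ is log-convex, both inequalities reverse. If in addition $\mathbb E[X^q]<\infty$ for some $q>2$, then $\mathbb E[T_{n,r+1}]<\mathbb E[T_{n,r}]$.*

**Proof.** Combine the strict inequalities of Theorems 1 and 2 with Proposition 1(d). ∎

Suppose that network overhead imposes a limit $r\le r_{\max}$. In a large system with log-convex service, $r_{\max}$ is then best for cost, capacity and every latency percentile at once. With log-concave service, the values of $r$ that sustain a given arrival rate within a given cost budget form an interval starting at $k$, if there are any.

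## 8. CONCLUDING REMARKS

In large systems with random forking, the log-concavity dichotomy of [1] governs every single increment of $r$, for coded as well as replicated jobs. Two questions remain open. Our proof gives no explicit threshold for $n$ in Corollary 2, and it does not decide whether the comparisons hold for every $n>r$. It also does not decide whether the new-better-than-used and new-worse-than-used conditions would suffice.

## APPENDIX

## A. PROOFS OF THE COMPARISON LEMMAS

A log-concave $X$ has a nondecreasing hazard rate $h$, apart from a possible atom at the right endpoint $b$ of its support. A log-convex $X$ has a density, an everywhere positive tail, and a nonincreasing hazard rate.

Put $M(a)=\int_0^a\bar F_X$. Then $F_X=\Lambda\circ M$, where $\Lambda:[0,m]\to[0,1]$ has slope $h(a)$ at $M(a)$ and may jump upward at $m$. So $\Lambda$ is convex for log-concave $X$ and concave for log-convex $X$. This is the classical total-time-on-test representation [13]. In terms of $\Lambda$,

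$$s(x)=\int_0^1M\big((x-Q(y))^+\big)\,dy,\qquad G(x)=\int_0^1\Lambda\Big(M\big((x-Q(y))^+\big)\Big)\,dy. \tag{13}$$

**Proof of Lemma 1.** Take $x<x'$ with $s(x)>0$. Let $w(a)=F(x-a)/F(x'-a)$, read as zero when the numerator vanishes. Regularity makes $w$ nonincreasing. Let $\mu$ be the probability measure with density $F(x'-a)\bar F_X(a)/s(x')$, and let $\alpha$ be the mass of the possible atom of $X$. Then $s(x)=s(x')\int w\,d\mu$, and

$$G(x')=s(x')\int h\,d\mu+\alpha F(x'-b),\qquad G(x)=s(x')\int wh\,d\mu+\alpha w(b)F(x'-b).$$

For log-concave $X$, Chebyshev's inequality for oppositely ordered functions gives $\int wh\,d\mu\le\int w\,d\mu\int h\,d\mu$. Also $w(b)\le\int w\,d\mu$ when there is an atom. Hence $G(x)/s(x)\le G(x')/s(x')$. For log-convex $X$ there is no atom, and the inequality reverses.

This proves the claim about $g(z)/z$. The claim about $\sigma$ follows because $v\sigma(v)$ is the generalized inverse of $g$. The cost inequality follows from $c_r(F)=k\mathbb E[\sigma(V_r)]$ and $V_{r+1}\le V_r$.

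For any $0<v<v'<1$, the event $\{V_{r+1}<v,\ V_r>v'\}$ has positive probability. Equality of the costs therefore forces $\sigma$ to be constant on $(0,1)$. Then $g(z)=z/m$, which means $mG=s$.

A regular $F$ decays at least exponentially at $-\infty$, so $\int e^{-\theta x}F(x)\,dx$ is finite for small $\theta>0$. Taking Laplace transforms in $mG=s$ gives $m\theta\,\mathbb E[e^{-\theta X}]=1-\mathbb E[e^{-\theta X}]$ for these $\theta$. So $X$ is exponential. ∎

**Proof of Lemma 2.** For $x\le Q_i(p)$, only levels $y\le p$ contribute to (13). At those levels $Q_2(p)-Q_2(y)\le Q_1(p)-Q_1(y)$. This gives $u_2\le u_1$ and $S_2\le S_1$.

For $0<z\le S_2$, choose $x_i\le Q_i(p)$ with $s_i(x_i)=z$. Put $\eta_i(y)=M((x_i-Q_i(y))^+)$. These are nonincreasing functions on $(0,p]$ with equal integrals. By hypothesis, $\eta_1-\eta_2$ is first nonnegative and then nonpositive. Thus $\eta_1$ majorizes $\eta_2$, and the Hardy–Littlewood–Pólya inequality gives

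$$g_2(z)=\int_0^p\Lambda(\eta_2)\le\int_0^p\Lambda(\eta_1)=g_1(z).$$

A jump of $\Lambda$ at $m$ is covered by writing $\Lambda$ as a bounded pointwise limit of continuous convex functions. ∎

**Proof of Lemma 3.** Put $\theta=(1-u_1)/(1-u_2)\in(0,1]$, $y_0=1-u_2$, and

$$D(y)=\phi_r(1-\theta y)-\phi_{r+1}(1-y).$$

We know that $D(0)=0$ and $D(y_0)\ge0$. The claim is that $D'(y_0)>0$. If $r=k$, this holds because $D$ is strictly convex.

If $r>k$, then $D'(0)=0$ and $D'(1)\ge1$. By (5), there are constants $A,B>0$ with

$$D''(y)=A\,y^{r-k}(1-y)^{k-1}-B\,y^{r-k-1}(1-\theta y)^{k-1}.$$

The ratio of the two terms is proportional to $y\,[(1-y)/(1-\theta y)]^{k-1}$, which is strictly log-concave on $(0,1)$. So $D'$ decreases, then increases, then decreases, and the first or last phase may be absent.

Since $D'(0)=0<D'(1)$, there is $y_1\in[0,1)$ with $D'<0$ on $(0,y_1)$ and $D'>0$ on $(y_1,1]$. Then $D<0$ on $(0,y_1]$, so $y_0>y_1$. ∎

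**Proof of Lemma 4.** For $a\ge0$ define

$$\Delta(a)=F_2(x_2-a)-F_1(x_1-a),\qquad A(a)=\int_a^\infty\Delta(y)\bar F_X(y)\,dy,$$

$$\zeta(a)=s_2(x_2-a)-s_1(x_1-a)=\int_a^\infty\Delta(y)\bar F_X(y-a)\,dy.$$

Both $A$ and $\zeta$ are continuous. We have $A(0)=0$, and $\Delta$ vanishes beyond some $N$. The assumptions on $\Psi_1$ and $\Psi_2$ give

$$\zeta(a)>0\quad\Longrightarrow\quad\Delta(a)\ge0. \tag{14}$$

We claim that $A\le0$. Otherwise, let $a_*>0$ be the smallest maximizer of $A$. For $y\ge a_*$ put

$$B(y)=A(a_*)-A(y)\ge0,\qquad w(y)=\bar F_X(y-a_*)/\bar F_X(y).$$

By log-convexity, $w$ is positive and nonincreasing. Integration by parts gives

$$\zeta(a_*)=\int_{a_*}^Nw\,dB=w(N)A(a_*)-\int_{a_*}^NB\,dw>0.$$

By (14), $\Delta\ge0$ near $a_*$, so $A$ is nonincreasing there. This contradicts the minimality of $a_*$.

It follows that $\int_0^a\Delta\bar F_X=-A(a)\ge0$ for every $a$. Each set $\{h>v\}$ is an initial interval. Hence

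$$G_2(x_2)-G_1(x_1)=\int_0^\infty\Delta\,h\,\bar F_X=\int_0^\infty\Big(\int_{\{h>v\}}\Delta\bar F_X\Big)dv\ge0.\qquad∎$$

## B. PROOFS FOR WORKLOAD PROFILES

In Appendices B and C, $r$ is fixed and is dropped from $\phi$ and $J$. The letter $K$ denotes constants. The function $j(p,u)=\phi'(u)(p-u)$ is Lipschitz on $0\le u\le p\le1$ and nondecreasing in $p$. For $u<p$ it is positive and strictly decreasing in $u$.

For $\lambda>0$ and $0<\pi<1$, let the *trial solution* $U=U_{\lambda,\pi}$ vanish on $(-\infty,0)$ and satisfy

$$U(x)=\min\Big\{1,\ \pi+\lambda\int_0^xJ[U]\Big\}\qquad(x\ge0).$$

Picard iteration and Gronwall's inequality give existence, uniqueness, and locally uniform continuity in $(\lambda,\pi)$.

We have $U>G_U$ from $0$ up to and including the point, if any, where $U$ reaches $1$. Indeed, $U$ would be strictly increasing before a first equality, and this forces $G_U<U$ at that point.

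Say that $U$ *undershoots* if $U(\infty)<1$, and *overshoots* if it reaches $1$ at a finite point. In the remaining case it is a profile with utilization $1-\pi$.

If $F$ is a profile or an overshooting trial solution, then wherever $F(x)>0$,

$$1-F(x)\le\lambda\int_x^\infty J[F]\le\lambda\,\phi'(G(x))\,(m-s(x)). \tag{15}$$

For $r>k$ we have $\phi'(u)\le K(1-u)$. Every profile then satisfies

$$1-F(x)=o(1-G(x))\quad(x\to\infty),\qquad \int_0^\infty(1-G)<\infty. \tag{16}$$

The second assertion follows from the first, since eventually $1-G\le2(F-G)$.

**Lemma 5 (Ordering).** *Let $U=U_{\lambda,\pi}$ and $H=\gamma U_{\lambda',\pi'}$, where $\lambda'\le\lambda$, $\pi'\le\pi$ and $0<\gamma\le1$. Then $U\ge H$, and $Q_H-Q_U$ is nondecreasing on $(0,H(\infty))$. Every profile with utilization below $1$ is regular.*

**Proof.** First let $\lambda'<\lambda$, and consider levels below both $U(\infty)$ and $H(\infty)$. Since $\phi'$ is nonincreasing, $H'\le\lambda'J[H]$.

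The difference $Q_H-Q_U$ is nondecreasing on $(0,\pi]$, where $Q_U=0$. Suppose it is nondecreasing up to some level $p\ge\pi$. As in the proof of Lemma 2, $G_U(Q_U(p))\le G_H(Q_H(p))$. Hence the right derivatives satisfy $U'(Q_U(p))>H'(Q_H(p))$, and the monotonicity extends beyond $p$.

It therefore holds at all the levels considered. In particular $Q_U\le Q_H$ there, which forces $U(\infty)\ge H(\infty)$ and $U\ge H$. The case $\lambda'=\lambda$ follows by continuity.

For a profile $U$, take $H=\gamma U$. Then $Q_U(p/\gamma)-Q_U(p)$ is nondecreasing in $p$ for every $\gamma<1$. So the continuous function $y\mapsto Q_U(e^y)$ is convex, and $\log U$ is concave. ∎

**Lemma 6 (Uniqueness).** *Two distinct pairs with $\lambda_1\le\lambda_2$ and $\pi_1\le\pi_2$ cannot both give profiles.*

**Proof.** For $r=k$ this follows from (9). Let $r>k$, and suppose that the pairs give profiles $F_1$ and $F_2$. For $p\in[\pi_2,1)$, translate each profile so that its $p$-quantile is $0$. By Lemma 5, $\Delta=F_2-F_1$ is then nonpositive to the left of $0$ and nonnegative to the right.

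Let $A=\max\Delta$, so that $G_2\le G_1+A$. On $[0,\infty)$,

$$\Delta'\ge\lambda_1\big[(\phi'(G_2)-\phi'(G_1))(F_1-G_1)-A\phi'(G_2)\big]\ge-KA\,(2-G_1-G_2).$$

By (16), for $p$ close to $1$ the integral of the last expression is at least $-A/2$. Integrating from a maximizer gives $0=\Delta(\infty)\ge A/2$. So $A=0$, and $Q_1-Q_2$ is constant on $[p,1)$.

Now take the smallest $p\ge\pi_2$ with this property, and translate accordingly. On $[0,\infty)$ we have $F_1=F_2$ and $G_2\le G_1$. The profile equations force $\lambda_1=\lambda_2$ and $G_1=G_2$ there. Hence $\pi_1<\pi_2$, and

$$0=\int_0^\infty(G_2-G_1)=\mathbb E\int_{-X}^0\Delta.$$

So $\Delta$ vanishes just to the left of $0$. If $p>\pi_2$, this contradicts minimality. If $p=\pi_2$, it is impossible because $F_2=0<F_1$ there. ∎

**Proof of Proposition 1(a).** Overshooting is an open condition on $(\lambda,\pi)$. Indeed, $\pi+\lambda\int_0^xJ[U]$ strictly exceeds $1$ after $U$ reaches $1$.

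Undershooting is also open. If $U(\infty)=p<1$, then

$$p>p-\pi=\lambda\int J[U]\ge\lambda\phi'(p)\,mp.$$

Thus $\lambda m\phi'(p)<1$, and $1-U(x)>\lambda\phi'(G_U(x))(m-s_U(x))$ at some large $x$. This violation of (15) persists for nearby parameters.

Fix $\pi$. Small rates undershoot, by (15) at $x=0$. Large rates overshoot, because $J[U]\ge\phi'(\pi/2)\pi/2$ on an initial interval where $F_X\le\pi/2$. By connectedness, some rate gives a profile.

By Lemmas 5 and 6, increasing either parameter of a profile produces an overshoot, and decreasing either produces an undershoot. So $\lambda_r(\rho)$ is unique and strictly increasing. It is continuous by the openness just proved. Finally, (9) and $\mathbb E[X_{1:r}]\le c_r\le rm$ show that it is bounded and tends to $0$ with $\rho$. ∎

**Proof of Proposition 1(b).** Choose $p_0\in(0,1)$ with $\lambda_r^*m\phi'(p_0)<1$. For $\rho$ close to $1$, translate $F_{r,\rho}$ to have value $p_0$ at $0$. Since $F'\le\lambda_r^*rF$, the left endpoints tend to $-\infty$ as $\rho\uparrow1$. To the right of those endpoints the translates are uniformly Lipschitz.

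A subsequence therefore converges pointwise to a nondecreasing log-concave function $F$. By dominated convergence, $F'=\lambda_r^*J[F]$ almost everywhere, and the outer inequality in (15) holds.

With $p=F(\infty)\ge p_0$, that inequality gives $1-p\le\lambda_r^*m\phi'(p)(1-p)$. Hence $p=1$. Being log-concave and nonconstant, $F$ has $F(-\infty)=0$. It cannot reach $1$ at a finite point, since $J[F]$ would be positive just beyond that point. ∎

**Proof of Proposition 1(c).** Let $U=U_{\lambda',\pi}$ overshoot, with $\lambda'<\lambda$. We show that $U\ge H$ by the standard sliding argument.

Let $c\ge0$ be the smallest shift with $U(\cdot+c)\ge H$. If $c>0$, compactness gives a point $x\ge0$ with $U(x+c)=H(x)<1$. There $G_U(x+c)\ge G_H(x)$, so the right derivatives satisfy

$$U'(x+c)=\lambda'J[U](x+c)<\lambda J[H](x)\le H'(x).$$

This contradicts $U(\cdot+c)\ge H$. Hence $U\ge H$, and in particular $\pi\ge H(0)$.

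If $\lambda>\lambda_r(1-H(0))$, part (a) would supply such a $U$ with $\pi<H(0)$. So $\lambda\le\lambda_r(1-H(0))$. Again by (a), the $(r,\lambda)$-profile is a limit of overshooting solutions with $\lambda'<\lambda$. It is therefore at least $H$. ∎

## C. PROOFS FOR FINITE SYSTEMS

We use auxiliary systems in which workloads fall at speed $v$. They are either *stopped* at $0$, in which case we put $I=[0,\infty)$, or *unstopped*, with $I=\mathbb R$. Infinite workloads are allowed and remain infinite.

Consider two stopped systems with the same arrivals, where $W$ has speed $v$ and $\tilde W$ has speed $v-\delta$. For $c\ge0$,

$$W(0)\le\tilde W(0)+c\quad\Longrightarrow\quad W(t)\le\tilde W(t)+(c-\delta t)^+. \tag{17}$$

This holds because both (2) and the motion between arrivals preserve the inequality.

**Lemma 7 (Finite horizons).** *Let the initial workloads be i.i.d. with distribution function $F_0$, and put $F^n_t(x)=\Pr(W_1(t)\le x)$. As $n\to\infty$, any $r$ workloads become independent in total variation, uniformly on bounded time intervals.*

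*Let $H:\mathbb R\to[0,1]$ be nondecreasing, Lipschitz on $I$, and zero outside $I$. If $F_0\ge H$ and $vH'\ge\lambda J[H]$ almost everywhere on $I$, then $\liminf_nF_t^n\ge H$. If both inequalities are reversed, then $\limsup_nF^n_t\le H$.*

**Proof.** Independence follows from the usual backward exploration, as in [14]. Trace the servers that can influence a given workload. Each traced server adds at most $r-1$ others, at rate $\lambda r$. The trace is thus dominated by a nonexplosive branching process that does not depend on $n$. Traces from $r$ servers can be coupled with independent ones until two of them meet, which has probability $o(1)$.

Fix $x\in I$, and put $y=x+v(t-u)$ for $0\le u\le t$. The event $\{W_1(u)\le y\}$ changes only at arrivals. By (2) and independence,

$$\frac{d}{du}F^n_u(y)=-\lambda J[F^n_u](y)+o(1),$$

uniformly in $x$ and $u$.

Let $A(u)=\sup(H-F_u^n)^+$. Whenever $H(y)>F^n_u(y)$, the monotonicity and Lipschitz properties of $j$ give

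$$\frac d{du}\big(H(y)-F_u^n(y)\big)\le\lambda\big(J[F^n_u]-J[H]\big)(y)+o(1)\le KA(u)+o(1).$$

Hence $A(t)\le K\int_0^tA+o(1)$, and Gronwall's inequality gives $A(t)\to0$. For the reverse statement, exchange the roles of $H$ and $F_u^n$. ∎

**Proof of Proposition 1(d).** Let $Y(t)$ be the total size of all tasks sent to server $1$ by time $t$. This compound Poisson process does not depend on $n$ in law, and $\{Y(t)/t:t\ge1\}$ is uniformly integrable. In Steps 1–3, let $\lambda=\lambda_r(\rho)$ and $F=F_{r,\rho}$. The original system $W(t)$ starts empty.

*Step 1: stability and an upper bound on workloads.* Choose $\pi<1-\rho$ and a small $\delta>0$ so that $H=U_{\lambda/(1-\delta),\pi}$ undershoots. Write $H(\infty)=1-\varepsilon$ and $\ell=\lceil\varepsilon n/2\rceil$.

Let $Z$ be the workload of server $1$ at time $\tau$ in the stopped system of speed $1-\delta$, when $\ell$ other servers start at $+\infty$ and the rest start at $0$. Apply Lemma 7 with each server starting at $+\infty$ with probability $\varepsilon$, and at $0$ otherwise. With probability tending to $1$, more than $\ell$ servers start at $+\infty$. Monotonicity therefore gives

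$$\liminf_n\Pr(Z\le x)\ge H(x)/(1-\varepsilon).$$

The right side tends to $1$ as $x\to\infty$ and does not depend on $\tau$. Since $Z\le Y(\tau)$, uniform integrability yields

$$\limsup_n\mathbb E[Z]=o(\tau)\qquad(\tau\to\infty). \tag{18}$$

Condition on $W(t)=w$. Let $b_i$ be the maximum of $w_i$ and the $\ell$th largest workload, and put $d=\delta\tau$. For each $i$, compare with the slower system in which the $\ell$ most loaded servers other than $i$ start at $+\infty$ and the rest start at $0$. By (17),

$$W_i(t+\tau)\le(b_i-d)^++Z_i, \tag{19}$$

where each $Z_i$ has conditional law equal to that of $Z$.

Let $L(w)$ be the mean of the $\ell$ largest coordinates of $w$. This function is monotone and subadditive, so (19) gives

$$L(W(t+\tau))\le L(w)-L(w\wedge d)+\ell^{-1}\sum_iZ_i.$$

Now $\mathbb E[L(W(t))]$ is finite and nondecreasing in $t$. Hence $\mathbb E[L(W(t)\wedge d)]\le2\mathbb E[Z]/\varepsilon$. Also

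$$L(w\wedge d)=L(b\wedge d)\ge\frac dn\,\#\{i:b_i>d\}.$$

By symmetry, $\Pr(b_1>d)\le2\mathbb E[Z]/(\varepsilon d)$. Using (19) again and letting $t\to\infty$, we obtain

$$\Pr(W_1(\infty)\le x)\ge\Pr(Z\le x)-\frac{2\mathbb E[Z]}{\varepsilon\delta\tau}.$$

Let $n\to\infty$, then $\tau\to\infty$, and then $(\delta,\pi)\to(0,1-\rho)$. This gives

$$\liminf_n\Pr(W_1(\infty)\le x)\ge F(x). \tag{20}$$

In the stationary Loynes construction, the set of infinite coordinates does not change with time. It is deterministic by ergodicity, and by symmetry it is empty or contains every server. So (20) implies stability for large $n$.

*Step 2: a matching lower bound.* Choose $\pi>1-\rho$ and a small $\delta>0$ so that $H=U_{\lambda/(1+\delta),\pi}$ overshoots, reaching $1$ at $c$. Start all workloads at $c$ in the stopped system of speed $1+\delta$. By (17), at time $t_0=c/\delta$ this system lies below $W(t_0)$. Lemma 7 gives

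$$\limsup_n\Pr(W_1(t_0)\le x)\le H(x).$$

Couple $W(t_0)\le W(\infty)$. By (20), the events $\{W_i(t_0)\le x\}$ and $\{W_i(\infty)\le x\}$ differ with probability at most $H(x)-F(x)+o(1)$. We can make $H$ arbitrarily close to $F$. Thus the stationary marginals converge to $F$, and asymptotic independence passes from time $t_0$ to the steady state.

Latency and cost are continuous functions of the workloads and service times, and $C\le\sum_iX_i$. Hence $T_{n,r}\Rightarrow T_r$ and $\mathbb E[C_{n,r}]\to c_r(F)=\rho/\lambda$.

*Step 3: mean latency.* Suppose $\mathbb E[X^q]<\infty$ with $q>2$, and use the notation of Step 1. For nonnegative arguments,

$$(a+z)^q\le a^q+K(a^{q-1}z+z^q),\qquad ((b-d)^+)^q\le b^q-db^{q-1}+d^q,$$

where $K$ depends only on $q$. Raise (19) to the power $q$, apply $L$, and take expectations. Since $\mathbb E[L(W(t)^q)]$ is finite and nondecreasing, and $\sum_ib_i^{q-1}\le nL(w^{q-1})$, we get

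$$\big(d-2K\,\mathbb E[Z]/\varepsilon\big)\,\mathbb E[L(W(t)^{q-1})]\le d^q+2K\,\mathbb E[Y(\tau)^q]/\varepsilon.$$

By (18), we can fix $\tau$ so that the first factor is at least $d/2$ for large $n$. So $\mathbb E[W_1(\infty)^{q-1}]$ is bounded for large $n$. As $T\le\sum_i(w_i+X_i)$, the latencies are uniformly integrable, and their means converge.

*Step 4: instability above $\lambda_r^*$.* For $r=k$, each server is an $M/G/1$ queue with load $\lambda km$, so $\lambda^*_{n,k}=\lambda_k^*$.

Let $r>k$ and $\lambda>(1+\delta)\lambda_r^*$ with $\delta>0$. Put $F=F_{r,1}$ and $H=\min(1,F+\varepsilon)$, and define $c$ by $F(c)=1-\varepsilon$. For $x<c$,

$$H'=\lambda_r^*\phi'(G)(F-G),\qquad J[H]=\phi'(G+\varepsilon)(F-G).$$

By (16), $\varepsilon/(1-G(x))\le(1-F(c))/(1-G(c))\to0$ as $\varepsilon\to0$. Moreover, $\phi'(u)$ is $(1-u)^{r-k}$ times a polynomial that is positive on $[0,1]$. Thus $\phi'(G+\varepsilon)/\phi'(G)\to1$ uniformly on $x<c$. Fix $\varepsilon$ small enough that $(1+\delta)H'\le\lambda J[H]$ almost everywhere, and put $\ell=\lceil\varepsilon n/2\rceil$.

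Now let $Z$ be the workload of server $1$ at time $\tau$ in the unstopped system of speed $1+\delta$, when $\ell$ other servers start at $-\infty$ and the rest start at $0$. Apply Lemma 7 with each server starting at $-\infty$ with probability $\varepsilon$, and at $c$ otherwise. As in Step 1,

$$\limsup_n\Pr(Z+c\le x)\le F(x)/(1-\varepsilon).$$

Since $Z\ge-(1+\delta)\tau$, it follows that $\limsup_n\mathbb E[Z^-]=o(\tau)$.

Given $W(t)=w$, let $y$ be the $\ell$th smallest workload. Lowering the $\ell$ least loaded servers other than $i$ to $-\infty$, and the rest to $\min(w_i,y)$, shows that

$$W_i(t+\tau)\ge\min(w_i,y)+\delta\tau+Z_i,$$

where each $Z_i$ has conditional law equal to that of $Z$. In each period of length $\tau$, the mean of the $\ell$ smallest workloads therefore gains at least $\delta\tau-2\mathbb E[Z^-]/\varepsilon$ in expectation. For a suitable $\tau$ and all large $n$, this gain is at least $\delta\tau/2$.

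So $\mathbb E[W_1(t)]$ grows linearly. In a stable system, $W_1(t)/t$ would tend to $0$ in probability, and hence in mean because $W_1(t)\le Y(t)$. The system is therefore unstable for large $n$. Together with Step 1, this proves $\lambda^*_{n,r}\to\lambda_r^*$. ∎
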